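# Correct Directions Can Break Least Unsquared Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Least Unsquared Deviations (LUD) algorithm for camera location can be harmed by additional measurements that are exactly correct. It can, and we determine sharp thresholds in the standard model of Gaussian locations and an Erdős–Rényi graph $G(n,p)$. For a wide range of $p$, LUD withstands every addition of correct directions precisely when the corruption level is below $0.594\ldots\times p^{7/3}$. Thus the exponent $7/3$ in the theorem of Lerman, Shi and Zhang, which is not tight in their model, is tight in this one. No adversary is needed for failure. Under uniform corruption, measuring all pairs in a fixed group of cameras can turn exact recovery into an output that is asymptotically uncorrelated with the truth. We also give a convex method that tolerates corruption of order $p/\sqrt{\log n}$ under arbitrary additions.

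## 1 Introduction

Global Structure from Motion methods estimate camera locations $t_1,\dots,t_n\in\mathbb R^3$ from measurements $\gamma_{ij}=-\gamma_{ji}\in S^2$ of the directions $\gamma^*_{ij}=(t_i-t_j)/|t_i-t_j|$. Some of the measurements are grossly wrong. The LUD algorithm of Özyeşil and Singer [11] minimizes the translation-invariant convex function
$$F(x)=\sum_{ij\text{ observed}}f_{ij}(x_i-x_j),\qquad f_{ij}(y)=\min_{\alpha\ge1}|y-\alpha\gamma_{ij}|. \tag{1}$$
We say that LUD is *exact* if every minimizer has the form $x_i=ct_i+b$ with $c>0$. We say that it *fails* if no minimizer has this form.

**The HLV model.** In the model of Hand, Lee and Voroninski [6], the $t_i$ are i.i.d. $N(0,I)$ and the edge set $E$ is an independent sample of $G(n,p)$. An adversary picks a set $E_b\subset E$ of maximal degree at most $\epsilon_bn$ and assigns arbitrary directions to it. The edges of $E_g=E\setminus E_b$ carry their true directions.

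**The problem.** We now also observe a set $A$ of pairs outside $E$, all with their true directions. This models a user who matches more image pairs and makes no mistakes in doing so. The amount of corruption stays the same and its proportion decreases. If LUD was exact on $E$, must it be exact on $E\cup A$?

### 1.1 Previous Works

The ShapeFit program is exact in the HLV model when $\epsilon_b=O(p^5/\log^3n)$ [6]. Lerman, Shi and Zhang [8] proved exactness of LUD when $\epsilon_b=O(p^{7/3}/\log^{9/2}n)$ and $p\gtrsim(\log n/n)^{1/3}$. Li, Shi and Lerman [9] use triangles to separate good edges from bad ones when $\epsilon_b=O(p/\sqrt{\log n})$ and $p\gtrsim(\log n/n)^{1/2}$. See [2] for a related triangle method. The probabilistic guarantees in these works assume that the graph is exactly Erdős–Rényi.

Our starting point is an observation in [8]. Corruption forces LUD to choose a finite scale $c$, and the proof in [8] must then treat correct edges shorter than $1/c$ like corrupted ones. The distortion of edge lengths by LUD is also discussed in [15]. We show that these short correct edges are a real obstruction.

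Adversaries that make only helpful changes go back to Blum and Spencer [1] and to Feige and Kilian [5]. They can move statistical thresholds [10], but convex relaxations are often immune to them. For example, revealing more entries cannot spoil exact nuclear norm matrix completion [3]. Cheng and Ge [3] protect nonconvex matrix completion by spectral reweighting, and Yang, Chen, Orecchia and Ma [14] use such reweighting for ranking. We know of no earlier study of this question for location recovery.

### 1.2 This Work

We write $a\ll b$ for $a=o(b)$, and "w.h.p." for "with probability $1-o(1)$". Throughout we assume
$$np\gg\log^2n,\qquad \epsilon_b\ll p/\sqrt{\log n}, \tag{2}$$
except that Theorem 3 relaxes the second condition. In this range LUD succeeds without additions.

**Proposition 1.** *If $A=\emptyset$, then w.h.p. LUD is exact for every corruption.*

Hence each failure below is caused by correct data. We measure a corruption by its *misfit*
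$$\Lambda=\sum_{ij\in E_b}\ell_{ij},\qquad \ell_{ij}=\min_{\alpha\ge0}|t_i-t_j-\alpha\gamma_{ij}|.$$

**Theorem 1.** *Let $p\to0$, fix $\delta\in(0,1)$, and put*
$$\Lambda_*=\tfrac14\left(\tfrac34\right)^{4/3}\pi^{3/2}\,n^2p^{7/3}.$$
*W.h.p. there is a set $A_0$ of $O(np)$ pairs, all incident to one camera, such that the following hold for every corruption.*

*(a) If $\Lambda+3p^{1/3}|E_b|\le(1-\delta)\Lambda_*$, then LUD is exact on $E\cup A$ for every $A$.*

*(b) If $\Lambda-3p^{1/3}|E_b|\ge(1+\delta)\Lambda_*$, then LUD fails on $E\cup A_0$.*

The terms $3p^{1/3}|E_b|$ are negligible when the average misfit of a bad edge is bounded below. The theorem is then a dichotomy for each individual corruption. In terms of $\epsilon_b$ it gives the following.

**Corollary 1.** *Let $\kappa=(3/4)^{4/3}\pi^2/(8\sqrt2)\approx0.594$ and fix $\delta\in(0,1)$.*

*(a) Let $n^{-3/7}\ll p\ll(\log n)^{-3/8}$. If $\epsilon_b\le(1-\delta)\kappa p^{7/3}$, then w.h.p. LUD is exact for every corruption and every $A$. If $\epsilon_b=(1+\delta)\kappa p^{7/3}$, then w.h.p. it fails for some corruption and some $A$.*

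*(b) Let $p\ll n^{-6/7}$. W.h.p., if a single edge of length at least $1$ has its direction reversed, then LUD fails on $E\cup A_0$.*

The next model has no adversary. In *uniform corruption* of rate $q$, each edge of $E$ independently receives a uniformly random direction with probability $q$. We fix $U=\{1,\dots,m\}$ and let $A$ consist of all pairs in $U$ that are not in $E$. As in the experiments of [8], we use the normalized root mean squared error, here also optimized over shifts:
$$\mathrm{NRMSE}(x)^2=\min_{a\in\mathbb R,\,b\in\mathbb R^3}\frac{\sum_i|ax_i+b-t_i|^2}{\sum_i|t_i-\bar t|^2}.$$
Bars denote averages. Placing all cameras at one point gives the worst value, $1$.

**Theorem 2.** *In this model let $q\ll1/\sqrt{\log n}$ and $np\sqrt{\log n}\ll m\ll n/\sqrt{\log n}$. Fix $\delta\in(0,1)$ and put*
$$q_*=\frac{2\pi}{4+\pi}\left(\frac{np}{m}+\frac mn\right).$$

*(a) If $q\le(1-\delta)q_*$, then w.h.p. LUD is exact.*

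*(b) If $q\ge(1+\delta)q_*$, then w.h.p. LUD fails.*

*(c) If $n(p/q)^{1/3}\ll m\ll qn$, then w.h.p. every minimizer has $\mathrm{NRMSE}=1-o(1)$.*

For $q\gg\sqrt p$, LUD is therefore exact, then fails, and then is exact again as the group grows. For example, take $p=n^{-1/2}$ and $q=1/\log n$. LUD is exact on $E$, but after adding a correct clique on $n^{0.9}$ cameras its NRMSE tends to $1$.

ShapeFit also fails in this model (Section 4), but a change in its normalization removes the problem. Given $p$, find weights $w_{ij}\in[0,1]$ on the observed edges such that
$$\sum_jw_{ij}\le2np\ \text{ for all } i,\qquad \lambda_2(L_w)\ge np/2, \tag{3}$$
where $L_w$ is the weighted Laplacian. This is a semidefinite feasibility problem of the kind used in [3, 14]. Then solve
$$\min_x\sum_{ij\in E\cup A}|P_{\gamma_{ij}^\perp}(x_i-x_j)|\quad\text{s.t.}\quad\sum_{ij\in E\cup A}w_{ij}\langle x_i-x_j,\gamma_{ij}\rangle=1,\quad\sum_ix_i=0. \tag{4}$$

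**Theorem 3.** *There is an absolute constant $c_0>0$ such that, if $np\gg\log^2n$ and $\epsilon_b\le c_0p/\sqrt{\log n}$, then w.h.p. the following holds for every corruption and every $A$. The system (3) is feasible, and for each of its solutions the unique minimizer of (4) is a positive multiple of $(t_i-\bar t)_{i=1}^n$.*

## 2 Proof of Theorem 1

Section 2.1 locates the scale chosen by LUD, and Section 2.2 gives a deterministic condition for exactness. Section 2.3 estimates the contribution of the random graph and proves Proposition 1. Sections 2.4 and 2.5 conclude the theorem and its corollary, and Section 2.6 summarizes the new arguments. The probabilistic lemmas are proved in the appendices.

For $v\in(\mathbb R^3)^n$ we write $v_{ij}=v_i-v_j$. The *length* of the pair $ij$ is $|t_{ij}|$, and almost surely all lengths are distinct. Let $P_{ij}$ be the orthogonal projection onto $t_{ij}^\perp$, and let $\mathcal H=\{ct+b:c\in\mathbb R,\ b\in\mathbb R^3\}$. For a vertex set $V$, let $K_V$ be the set of all pairs in $V$, and abbreviate $K_{[n]}$ to $K_n$. For an edge set $\Gamma$, define
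$$Q_\Gamma(v)=\sum_{ij\in\Gamma}|P_{ij}v_{ij}|,\qquad\|v\|_V=\sum_{i\in V}\frac{|v_i|}{1+|t_i|},\qquad Q=Q_{K_n},\qquad\|v\|=\|v\|_{[n]}.$$
Adding an element of $\mathcal H$ to $v$ does not change $Q_\Gamma(v)$.

The edges of $E_g\cup A$ are called *correct*. We may assume that $\gamma_{ij}\ne\gamma^*_{ij}$ on $E_b$. The letter $C$ denotes absolute constants and $\varphi$ is the $N(0,I)$ density. All $o(\cdot)$ terms are uniform in $v$, in $A$ and in the corruption.

### 2.1 The Scale Chosen by LUD

Following the oracle problem of [8], let $g(c)=F(ct)$. If $ct+b$ minimizes $F$, then $c$ minimizes $g$. We do not need this minimizer to be unique. Let $M(\rho)$ be the total length of the observed edges of length at most $\rho$.

**Lemma 1.** *Suppose that $\Lambda<\sum_{E_g}|t_{ij}|$. Then $g$ has a minimizer, and all its minimizers are positive. Let $c$ be one of them, let $r=1/c$, and let $S$ be the set of correct edges of length at most $r$.*

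*(i) The total length of $S$ is at most $\Lambda+r$.*

*(ii) If $M(\rho)>\Lambda+\rho|E_b|$, then $r\le\rho$.*

*(iii) If $M(\rho)<\Lambda-\rho|E_b|$, then $r>\rho$.*

*Proof.* A correct edge contributes $(1-c|t_{ij}|)_+$ to $g(c)$. A bad edge contributes a convex function that equals $1$ at $c=0$ and lies between $c\ell_{ij}$ and $c\ell_{ij}+1$ for $c\ge0$. Its one-sided derivatives are therefore at most $\ell_{ij}$, and at $c>0$ they are at least $\ell_{ij}-1/c$.

It follows that $g'(0+)<0$. As $c\to\infty$, either $g\to\infty$ or $g$ is eventually zero. This proves the first claim. At a minimizer, the inequalities $g'(c+)\ge0\ge g'(c-)$ give
$$\sum_{\text{correct},\ |t_{ij}|<r}|t_{ij}|\le\Lambda,\qquad\sum_{\text{correct},\ |t_{ij}|\le r}|t_{ij}|\ge\Lambda-r|E_b|.$$
The first inequality implies (i). It also implies (ii), since bad edges contribute at most $\rho|E_b|$ to $M(\rho)$. The second inequality implies (iii). ∎

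### 2.2 Exact Recovery under the Net-Dominance Condition

With $c$ and $S$ as in Lemma 1, define
$$\Delta(v)=Q_{(E_g\cup A)\setminus S}(v)-\sum_{ij\in S}\langle\gamma^*_{ij},v_{ij}\rangle_+-\sum_{ij\in E_b}|v_{ij}|.$$

**Definition 1.** The *net-dominance condition* holds if for every $u\notin\mathcal H$ there is $v\in u+\mathcal H$ with $\Delta(v)>0$.

This refines the good-long-dominance condition of [8]. A short correct edge is now charged only for motion that lengthens it.

**Lemma 2.** *Under the net-dominance condition, LUD is exact.*

*Proof.* Let $x\notin\mathcal H$ and write $x-ct=at+b+v$ with $\Delta(v)>0$. Put $c_s=c+sa$ for small $s>0$. We compare $F(c_st+sv)$ with $g(c_s)$ edge by edge.

- A correct edge outside $S$ has $c_s|t_{ij}|>1$, so its term increases from $0$ to at least $s|P_{ij}v_{ij}|$.
- An edge of $S$ satisfies $f_{ij}(y)\ge(1-\langle\gamma^*_{ij},y\rangle)_+$, with equality at $y=c_st_{ij}$. Its term decreases by at most $s\langle\gamma^*_{ij},v_{ij}\rangle_+$.
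- The term of a bad edge decreases by at most $s|v_{ij}|$, since $f_{ij}$ is $1$-Lipschitz.

Thus $F(ct+s(x-ct))\ge g(c_s)+s\Delta(v)>F(ct)$, and convexity gives $F(x)>F(ct)$. The minimizers of $F$ therefore lie in $\mathcal H$, and they have positive scale by Lemma 1. ∎

### 2.3 The Contribution of the Random Graph

**Lemma 3.** *Let $V\subset[n]$ be deterministic with $|V|\to\infty$. The following hold w.h.p.*

*(i) For every $u$ there is $v\in u+\mathcal H$ with $|V|\,\|v\|_V\le CQ_{K_V}(v)$.*

*(ii) For every $v$, $\ |Q_{E\cap K_V}(v)-pQ_{K_V}(v)|\le o(np)\|v\|_V$.*

We call $v$ *reduced* if it satisfies the inequality in (i) with $V=[n]$. For reduced $v$,
$$Q_E(v)=(1+o(1))\,pQ(v),\qquad pQ(v)\ge np\|v\|/C. \tag{5}$$

In the next lemma, $U=\{1,\dots,m\}$ with $1\ll m\ll n$. The triple $(\Gamma,N,\bar p)$ is one of $(E,n,p)$, $(K_n,n,1)$ and $(K_U,m,1)$. The radius $\rho\le1$ is deterministic.

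**Lemma 4.** *Each of the following holds w.h.p.*

*(a) We have $\max_i|t_i|\le C\sqrt{\log n}$, $\ \sum_i|t_i|=(2\sqrt{2/\pi}+o(1))n$, and $\sum_\Gamma|t_{ij}|\ge N^2\bar p$. All degrees in $E$ are at most $2np$.*

*(b) Every camera $i$ meets at most $C(N\bar p\rho^3e^{-|t_i|^2/4}+\log n)$ edges of $\Gamma$ of length at most $\rho$.*

*(c) If $\rho\to0$ and $N^2\bar p\rho^3\to\infty$, then $\Gamma$ has at most $CN^2\bar p\rho^3$ edges of length at most $\rho$. Their total length is $(1+o(1))N^2\bar p\rho^4/(16\sqrt\pi)$.*

*(d) If $\rho\asymp p^{1/3}\to0$, then for all $i$ and all unit vectors $e$,*
$$\sum_{j:\,|t_{ij}|\le\rho}\langle\gamma^*_{ij},e\rangle_+=\tfrac\pi3\,n\rho^3\varphi(t_i)+o(np).$$

*(e) For fixed $R'\in(0,\infty]$, all $i$ and all unit vectors $e$,*
$$\sum_{j:\,|t_{ij}|\le R'}|P_{ij}e|=n\int_{|y|\le R'}|P_{y^\perp}e|\,\varphi(t_i-y)\,dy+o(n).$$

*(f) Every camera has at most $2mp+C\log n$ neighbors in $U$ along $E$. We have $\sum_U|t_i|\le Cm$, and the edges of $E$ meeting $U$ satisfy $\sum(1+|t_i|+|t_j|)\le Cmnp$. Uniformly in $a\in\mathbb R$ and $b\in\mathbb R^3$,*
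$$\sum_{i\in U,\,j\notin U}|P_{ij}(at_i+b)|\ge(1-o(1))\tfrac{\sqrt\pi}2\,mn|a|,$$
*with asymptotic equality when $b=0$.*

By (a),
$$\Lambda\le\sum_{E_b}|t_{ij}|\le\epsilon_bn\sum_i|t_i|\le2\epsilon_bn^2, \tag{6}$$
so Lemma 1 applies. Put $\rho_0=(\log n)^{-1/8}$. By (c) and (2), for every $A$,
$$M(\rho_0)\ge\frac{n^2p}{C\sqrt{\log n}}\gg\Lambda+|E_b|.$$
Hence $r\le\rho_0$. By (a), (b) and (2), the degree of camera $i$ in $B=E_b\cup(E\cap S)$ is at most
$$\epsilon_bn+C\big(np\rho_0^3e^{-|t_i|^2/4}+\log n\big)\le\frac{o(np)}{1+|t_i|}.$$
Consequently $\sum_B|v_{ij}|\le o(np)\|v\|$ for every $v$. This has two consequences. First,
$$\Delta(v)\ge Q_E(v)+Q_{A\setminus S}(v)-\sum_{A\cap S}\langle\gamma^*_{ij},v_{ij}\rangle_+-o(np)\|v\|. \tag{7}$$
Second, the term of an edge in $E\setminus B$ has one-sided derivative $|P_{ij}u_{ij}|$ at $ct$ in the direction $u$. Lemma 3(ii) therefore gives
$$F'(ct;u)\le pQ(u)+o(np)\|u\|+\sum_{ij\in A}f'_{ij}(ct_{ij};u_{ij}). \tag{8}$$
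For an edge of $A$ shorter than $r$, the corresponding term in the last sum equals $-\langle\gamma^*_{ij},u_{ij}\rangle$.

*Proof of Proposition 1.* If $A=\emptyset$, then (5) and (7) give $\Delta(v)>0$ for every nonzero reduced $v$. Apply Lemmas 3(i) and 2. ∎

### 2.4 Conclusion of Theorem 1

Define $r_*=\big(\tfrac34(2\pi)^{3/2}p\big)^{1/3}\approx2.28\,p^{1/3}$. Then
$$\tfrac\pi3\,nr_*^3\varphi(0)=\tfrac\pi4\,np,\qquad\frac{n^2pr_*^4}{16\sqrt\pi}=\Lambda_*. \tag{9}$$
The first identity equates the push of a half-ball of short edges with the resistance of the random edges at a central camera. The second gives the misfit at which LUD selects this radius.

**Proof of (b).** Let $o$ be the camera nearest the origin, so that $t_o\to0$ in probability. Fix a unit vector $e$, put $\rho=(1+\delta/10)r_*$, and let
$$A_0=\{oj\notin E:\ |t_{oj}|\le\rho,\ \langle\gamma^*_{oj},e\rangle>0\}.$$
By Lemma 4(b), $|A_0|=O(np)$. The total length of $A_0$ is thus $O(np^{4/3})=o(\Lambda_*)$, and Lemma 4(c) gives
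$$M(\rho)=(1+o(1))(1+\delta/10)^4\Lambda_*<\Lambda-\rho|E_b|.$$
By Lemma 1(iii), $r>\rho$ for every minimizer $c$ of $g$.

Let $u_o=e$ and $u_i=0$ for $i\ne o$. The average of $|P_{y^\perp}e|$ over $y\in S^2$ is $\pi/4$, so $Q(u)=(\pi/4+o(1))n$ by Lemma 4(e). Only $o(np)$ edges of $E$ at $o$ have length at most $\rho$, by Lemma 4(b). Lemma 4(d), (8) and (9) now yield
$$F'(ct;u)\le\tfrac\pi4\,np\,\big(1-(1+\delta/10)^3+o(1)\big)<0.$$
No element of $\mathcal H$ minimizes $F$.

**Proof of (a).** Put $\rho=(1-\delta/5)r_*$. For every $A$, Lemma 4(c) gives
$$M(\rho)\ge(1-o(1))(1-\delta/5)^4\Lambda_*>\Lambda+\rho|E_b|.$$
By Lemma 1, $r\le\rho$ and the total length of $S$ is at most $Cn^2p^{7/3}$.

Fix a small $\theta>0$. Call camera $i$ *heavy* if its degree in $S$ exceeds $\theta np/(1+|t_i|)$, and let $T$ be the set of heavy cameras.

*Heavy cameras are central and few.* Lemma 4(b) for $K_n$ bounds the $S$-degree of $i$ by $C(npe^{-|t_i|^2/4}+\log n)$. Since $(1+|t_i|)\log n=o(np)$, there is $R=R(\theta)$ such that $|t_i|\le R$ on $T$.

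Apply Lemma 4(b) again with radius $\eta p^{1/3}$, where $\eta=\eta(\theta)$ is a small constant. It shows that at least half of the $S$-edges at a heavy camera are longer than $\eta p^{1/3}$. Each heavy camera thus meets $S$-edges of total length $\Omega(np^{4/3})$. It follows that $|T|=O(np)=o(n)$.

*A heavy camera can resist its short edges.* Let $X\sim N(0,I)$ and fix $R'<\infty$ with $\Pr(|X|\le R')\ge1-\delta/10$. We have
$$\tfrac12\big(\varphi(t_i-y)+\varphi(t_i+y)\big)=e^{-|t_i|^2/2}\varphi(y)\cosh\langle t_i,y\rangle\ge e^{-|t_i|^2/2}\varphi(y).$$
Lemma 4(e) and $|T|=o(n)$ then give, for $i\in T$ and any $v$,
$$\sum_{j\notin T,\ |t_{ij}|\le R'}|P_{ij}v_i|\ge\Big((1-\delta/10)\tfrac\pi4e^{-|t_i|^2/2}-o(1)\Big)n|v_i|.$$
On the other hand, Lemma 4(d) and (9) give
$$\sum_{j:\,ij\in S}\langle\gamma^*_{ij},v_i\rangle_+\le\Big((1-\delta/5)^3\tfrac\pi4e^{-|t_i|^2/2}+o(1)\Big)np|v_i|.$$
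Since $|t_i|\le R$ and $(1-\delta/5)^3<(1-\delta/10)^2$, the second sum is at most $(1-\delta/10)p$ times the first.

We sum over $i\in T$ and use $|P_{ij}v_i|\le|P_{ij}v_{ij}|+|v_j|$. This gives
$$\sum_{i\in T}\sum_{j:\,ij\in S}\langle\gamma^*_{ij},v_i\rangle_+\le(1-\delta/10)\,pQ(v)+p|T|\sum_{|t_j|\le R+R'}|v_j|.$$
The last term is at most $o(np)\|v\|$.

*Conclusion.* The corresponding sum over $i\notin T$ is at most $\theta np\|v\|$, by the definition of $T$. Moreover,
$$\langle\gamma^*_{ij},v_{ij}\rangle_+\le\langle\gamma^*_{ij},v_i\rangle_++\langle\gamma^*_{ji},v_j\rangle_+.$$
For reduced $v$, (5) and (7) therefore imply
$$\Delta(v)\ge\big(\delta/10-C\theta-o(1)\big)\,pQ(v).$$
Choose $\theta$ with $C\theta<\delta/20$ and apply Lemma 2. ∎

### 2.5 Conclusion of Corollary 1

Note that $\Lambda_*=2\sqrt{2/\pi}\,\kappa\,n^2p^{7/3}$ and $p^{1/3}|E_b|=o(\epsilon_bn^2)$. The first claim of (a) follows from (6), Lemma 4(a) and Theorem 1(a).

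For the second claim, it suffices to show that the bound $\Lambda\le\epsilon_bn\sum_i|t_i|$ is nearly attained. Fix a small $\eta>0$. Partition $S^2$ into finitely many antipodal pairs of cells of diameter at most $\eta$ and positive normalized areas $a_k$. Group the cameras by the cell containing $t_i/|t_i|$. Independently select each edge of $E$ joining two antipodal groups with probability $(1-\eta)\epsilon_b/(pa_k)=o(1)$.

Given the locations, each selected degree is binomial with mean $(1-\eta+o(1))\epsilon_bn$, which tends to infinity. By Chebyshev's inequality, the selected edges satisfy
$$\sum(|t_i|+|t_j|)=(1-\eta+o(1))\,\epsilon_bn\sum_i|t_i|.$$
Discard all selected edges at cameras of selected degree above $\epsilon_bn$. A selected edge is discarded with conditional probability $o(1)$, so w.h.p. the sum loses only $o(\epsilon_bn^2)$.

Reverse the directions of the remaining edges. Each of them has $\ell_{ij}=|t_{ij}|\ge(1-\eta)(|t_i|+|t_j|)$. For small $\eta$, Theorem 1(b) applies with $\delta/2$ in place of $\delta$.

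In (b) we have $\Lambda\ge1$, $|E_b|=1$ and $\Lambda_*\to0$, so Theorem 1(b) applies directly. ∎

### 2.6 Novelties of This Paper

**A budget for short edges.** The argument of [8] bounds the maximal degree of the short edges. Once edges are added, this degree can be comparable to $np$ even below the threshold. We use Lemma 1(i) to show that only $o(n)$ cameras can be heavily loaded. The problem then reduces to the force balance (9) at one camera.

**Competing scales.** In Theorem 2, a clean clique prefers a larger scale than its corrupted surroundings. The threshold compares this preference with the strength of the edges that join the two parts.

## 3 Proof of Theorem 2

By Chernoff's bound, w.h.p. the maximal degree of $E_b$ is at most $2qnp+C\log n$. Thus (2) holds and Section 2.3 applies. The hypotheses also imply $p\to0$.

For independent $X,Y\sim N(0,I)$ we have $\mathbb E|X-Y|=4/\sqrt\pi$. For a uniformly random direction, the mean of $\ell_{ij}/|t_{ij}|$ is $1/2+\pi/8$. When $qn^2p\to\infty$, Chebyshev's inequality gives, w.h.p.,
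$$\Lambda=(1+o(1))\frac{4+\pi}{4\sqrt\pi}\,qn^2p,\qquad|E_b|\le qn^2p. \tag{10}$$

In this section put
$$r_*=\Big(\frac{8\pi np}{m}\Big)^{1/4}\to0,\qquad J=\tfrac{\sqrt\pi}2\,mnp.$$
Let $\rho$ be a constant multiple of $r_*$. We apply Lemma 4(c) to $E$ and to $K_U$. Their overlap is negligible by Markov's inequality, and we obtain
$$\sum_{ij\in A,\ |t_{ij}|\le\rho}|t_{ij}|=(1+o(1))\Big(\frac\rho{r_*}\Big)^4J,\qquad M(\rho)=(1+o(1))\Big(\frac\rho{r_*}\Big)^4\Big(1+\frac{n^2p}{m^2}\Big)J. \tag{11}$$
By (10),
$$\Lambda\pm\rho|E_b|=(1+o(1))\frac q{q_*}\Big(1+\frac{n^2p}{m^2}\Big)J.$$
Lemma 1 now gives $r\le(1-\delta/5)r_*$ in case (a), and $r>(1+\delta/10)r_*$ in case (b). In case (a) we use that $\Lambda+\rho|E_b|$ is stochastically increasing in $q$, so it suffices to bound it at $q=(1-\delta)q_*$.

### 3.1 Exact Recovery below the Threshold

Let $v\ne0$ be reduced. By Lemma 3(i), on $U$ we can write $v=at+b+z$ with $m\|z\|_U\le CQ_{K_U}(v)$.

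Lemma 4(b) shows that the degree of $i$ in $A\cap S$ is at most $o(m)/(1+|t_i|)$. Together with (11), this gives
$$\sum_{A\cap S}\big(|P_{ij}v_{ij}|+\langle\gamma^*_{ij},v_{ij}\rangle_+\big)\le|a|\sum_{A\cap S}|t_{ij}|+2\sum_{A\cap S}|z_{ij}|\le(1-\delta/5)J|a|+o\big(Q_{K_U}(v)\big). \tag{12}$$

For $i\in U$ and $j\notin U$ we have $|P_{ij}(at_i+b)|\le|P_{ij}v_{ij}|+|z_i|+|v_j|$. By Lemma 4(f),
$$(1-o(1))J|a|\le pQ(v)+np\sum_U|z_i|+mp\sum_j|v_j|\le(1+o(1))\,pQ(v)+o\big(Q_{K_U}(v)\big). \tag{13}$$
The last step uses $\max_i|t_i|\le C\sqrt{\log n}$ and the two assumptions on $m$.

Since $K_U\subset E\cup A$, we have $Q_E+Q_A\ge(1-\delta/10)Q_E+(\delta/10)Q_{K_U}$. Combining this with (5), (7), (12) and (13) gives
$$\Delta(v)\ge(\delta/10-o(1))\big(pQ(v)+Q_{K_U}(v)\big)>0.$$
Lemma 2 proves (a).

### 3.2 Failure above the Threshold

Let $u_i=t_i$ on $U$ and $u_i=0$ elsewhere. Then $\|u\|\le m$, and $pQ(u)=(1+o(1))J$ by Lemma 4(f). An edge of $A$ contributes $-|t_{ij}|$ to (8) if it is shorter than $r$, and $0$ otherwise. By (11), for every minimizer $c$ of $g$,
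$$F'(ct;u)\le\big(1-(1+\delta/10)^4+o(1)\big)J<0.$$
This proves (b).

### 3.3 Loss of Correlation

Let $x$ minimize $F$ and put $V=[n]\setminus U$. Let $F_V$ and $F_U$ be the parts of $F$ coming from edges inside $V$ and inside $U$. The hypotheses of (c) imply $q\gg p^{1/4}$, so (10) applies.

**Step 1: the scale outside $U$ is $O(q^{-1/4})$.** By Lemma 3(i), after a translation we can write $x=ct+v$ on $V$, with $c\in\mathbb R$ and $|V|\,\|v\|_V\le CQ_{K_V}(v)$.

A good edge inside $V$ contributes at least $|P_{ij}v_{ij}|$ to $F_V(x)$. A bad one contributes at least $c_+\ell_{ij}-|v_{ij}|$. Since $m\ll qn$, Lemma 4(f) shows that at least half of $\Lambda$ comes from edges inside $V$. Lemma 3(ii) and (2) then give
$$F_V(x)\ge np\|v\|_V/C+c_+\Lambda/2.$$
If $c<0$, each good edge also contributes at least $|c||t_{ij}|-|v_{ij}|$. In that case
$$|c|n^2p\le C\Big(F_V(x)+2np\sum_V|v_i|\Big)\le C\sqrt{\log n}\,F_V(x).$$
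Since $q\sqrt{\log n}\to0$, in both cases
$$np\|v\|_V+|c|\,qn^2p\le CF_V(x). \tag{14}$$

Now replace $x$ by $q^{-1/4}t$ on $V$. This cannot decrease $F$. By Lemma 4(c) and (10), $F_V(q^{-1/4}t)\le Cq^{3/4}n^2p$. Bounding the change on the edges between $U$ and $V$ by Lemma 4(f), we obtain
$$F_V(x)\le Cq^{3/4}n^2p+C(|c|+q^{-1/4})\,mnp+o(np)\|v\|_V.$$
Together with (14) and $m\ll qn$, this yields
$$|c|\le Cq^{-1/4},\qquad\|v\|_V\le Cq^{3/4}n. \tag{15}$$

**Step 2: the clique is inflated.** Put
$$\tau=\Big(\frac m{np}\Big)^{1/4}\to\infty,\qquad\sigma=\frac1m\sum_U|x_i-\bar x_U|,$$
where $\bar x_U$ is the average of $x$ over $U$. By Lemma 4(c) and (f),
$$F_U(\tau t)\le Cm^2\tau^{-3}+C\tau mnp\le C\tau mnp.$$
Replace $x$ by $\tau t+\bar x_U$ on $U$. Since all degrees in $E$ are at most $2np$, minimality of $x$ gives
$$F_U(x)\le Cmnp\,(\tau+\sigma).$$

At least $m/2$ of the points $x_i$, $i\in U$, lie within distance $2\sigma$ of $\bar x_U$. This ball can be partitioned into $C(1+\sigma)^3$ sets of diameter at most $1/2$. By Cauchy–Schwarz, at least $m^2/(C(1+\sigma)^3)-m$ pairs lie in a common set. Each such pair contributes at least $1/2$ to $F_U(x)$, because $f_{ij}(y)\ge1-|y|$.

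Comparing the two bounds gives $(1+\sigma)^3(\tau+\sigma)\ge\tau^4/C$, and hence $\sigma\ge\tau/C$. Let $Z^2=\sum_i|x_i-\bar x|^2$. Since $m^3\gg n^3p/q$,
$$Z\ge\sigma\sqrt m\ge\tau\sqrt m/C\gg q^{-1/4}\sqrt n. \tag{16}$$

**Step 3: the correlation vanishes.** Fix $R\ge2$ and let $W=\{i\in V:|t_i|\le R\}$. W.h.p. $|W|\ge n/2$, which implies $\sum_i|x_i-\bar x_W|^2\le9Z^2$. By (15), $\sum_W|x_i-\bar x_W|\le C_R\,q^{-1/4}n$. Therefore
$$\Big|\sum_i\langle x_i-\bar x,t_i-\bar t\rangle\Big|=\Big|\sum_i\langle x_i-\bar x_W,t_i-\bar t\rangle\Big|\le C'_R\,q^{-1/4}n+3Z\Big(\sum_{i\notin W}|t_i-\bar t|^2\Big)^{1/2}.$$
Divide by $Z\big(\sum_i|t_i-\bar t|^2\big)^{1/2}$. By (16) and the law of large numbers, the correlation of $x$ and $t$ has absolute value at most
$$C\big(\mathbb E|X|^21_{|X|>R}\big)^{1/2}+o(1).$$
Since $R$ is arbitrary, the correlation tends to $0$. As $\mathrm{NRMSE}^2$ equals one minus the squared correlation, (c) follows. ∎

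## 4 Proof of Theorem 3

Lemma 3, Lemma 4(a), (5) and (6) do not use the second condition in (2).

**Feasibility.** On the complement of the constant vectors, the Laplacian of $E$ is a sum of independent positive semidefinite matrices of norm at most $2$, with mean $np\,I$. The matrix Chernoff bound [13] gives $\lambda_2\ge np/2$ except with probability at most $ne^{-np/16}$. With Lemma 4(a), this shows that $w=1_E$ satisfies (3).

**The normalization at the truth.** Let $w$ be any solution of (3). Write $G(x)$ for the objective of (4) and $N(x)$ for its weighted linear form. The spectral bound implies that every cut $(V,V^c)$ has weight at least $(p/2)|V||V^c|$. Integrating over the cuts defined by half-spaces gives
$$\sum w_{ij}|t_{ij}|\ge\frac p2\sum_{K_n}|t_{ij}|\ge\frac{n^2p}2.$$
By (6), $N(t)\ge n^2p/2-4\epsilon_bn^2\ge n^2p/4$ and $G(t)\le2\epsilon_bn^2$. The feasible point $(t-\bar t)/N(t)$ thus has value
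$$\mu=G(t)/N(t)\le8\epsilon_b/p.$$

**Optimality.** Write a feasible $x$ as $ct+b+v$ with $v$ reduced. We drop the nonnegative terms of $A$ and use the triangle inequality on $E_b$, obtaining
$$G(x)\ge|c|G(t)+Q_E(v)-2\epsilon_bn\sum_i|v_i|.$$
The constraint $N(x)=1$ and the degree bound in (3) give
$$|c|G(t)\ge\mu cN(t)=\mu(1-N(v))\ge\mu-2np\,\mu\sum_i|v_i|.$$
By (5) and Lemma 4(a),
$$G(x)\ge\mu+\big(np/C-C\epsilon_bn\sqrt{\log n}\big)\|v\|.$$
For small $c_0$ this exceeds $\mu$ unless $v=0$. When $v=0$, the constraints force $x=(t-\bar t)/N(t)$. ∎

**Remark.** The weights cannot be omitted. With $w\equiv1$, program (4) is ShapeFit. In the model of Theorem 2 with $q\ge q_*$, w.h.p. $G(t)\ge qn^2p/C$ and $|N(t)|\le C(n^2p+m^2)$. The vector $u$ of Section 3.2 satisfies $G(u)\le Cmnp$ and $N(u)\ge m^2/C$. Hence $u/N(u)$, after centering, beats every feasible point of $\mathcal H$ once $q/q_*$ exceeds an absolute constant.

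## Appendix A. Proof of Lemma 3

**Part (i).** We use a variant of the propagation through triangles in [6]. Take three balls of radius $1/100$ centered at $0$, $(1,0,0)$ and $(0,1,0)$. W.h.p. each contains at least $|V|/C$ cameras of $V$. Put $\eta_{ij}=|P_{ij}u_{ij}|$. By averaging, we can choose cameras $k_1,k_2,k_3\in V$, one in each ball, such that
$$\sum_{a=1}^3\sum_{i\in V\setminus\{k_a\}}\eta_{ik_a}+|V|\sum_{a<a'}\eta_{k_ak_{a'}}\le\frac{CQ_{K_V}(u)}{|V|}. \tag{17}$$

Choose $v\in u+\mathcal H$ with $v_{k_1}=0$ and $v_{k_2}\perp t_{k_1k_2}$. Then $|v_{k_2}|=\eta_{k_1k_2}$. The angles of the triangle $t_{k_1}t_{k_2}t_{k_3}$ are bounded away from $0$ and $\pi$, so also $|v_{k_3}|\le C\sum_{a<a'}\eta_{k_ak_{a'}}$.

Let $i$ be any other camera of $V$ with $v_i\ne0$, and let $L$ be the line through $t_i$ in the direction $v_i$. Every line is at distance at least $1/4$ from some $t_{k_a}$. For that $a$,
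$$\frac{|v_i|}{8(1+|t_i|)}\le\frac{|v_i|\operatorname{dist}(t_{k_a},L)}{|t_{ik_a}|}=|P_{ik_a}v_i|\le\eta_{ik_a}+|v_{k_a}|.$$
Summing over $i$ and applying (17) proves (i).

**Part (ii).** The argument is the usual one for sampling $\ell_1$ norms [4, 12]. Condition on the locations, let $\xi_{ij}=1_E(ij)$, and define
$$D=\sup_{\sum_V|v_i|\le1}\Big|\sum_{ij\in K_V}(\xi_{ij}-p)|P_{ij}v_{ij}|\Big|.$$
For $\omega$ uniform on $S^2$, we have $|P_{ij}v_{ij}|=2\,\mathbb E_\omega|\langle P_{ij}\omega,v_{ij}\rangle|$. Symmetrization introduces independent signs $s_{ij}$ at the cost of a factor $2$.

The contraction principle [7, Theorem 4.12] states that, for a bounded set of real vectors $y$,
$$\mathbb E\sup_y\Big|\sum_ks_k|y_k|\Big|\le2\,\mathbb E\sup_y\Big|\sum_ks_ky_k\Big|.$$
Setting $s_{ji}=-s_{ij}$, we obtain
$$\mathbb ED\le8\,\mathbb E\max_{i\in V}\Big|\sum_{j\in V\setminus\{i\}}s_{ij}\xi_{ij}P_{ij}\omega\Big|\le C\sqrt{np\log n}.$$
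The last step applies Bernstein's inequality to each of the $3|V|$ coordinates. Given $\omega$, each coordinate is a sum of independent centered terms bounded by $1$, with total variance at most $np$.

Finally, w.h.p. $\sum_V|v_i|\le C\sqrt{\log n}\,\|v\|_V$ for all $v$, and $\sqrt{np}\,\log n=o(np)$. Markov's inequality completes the proof. ∎

## Appendix B. Proof of Lemma 4

The degree bounds in (a), (b) and (f) follow from Chernoff's bound. A binomial variable with mean $\nu$ exceeds $2\nu+C\log n$ with probability at most $n^{-3}$, and exceeds $2\nu$ with probability at most $e^{-\nu/3}$. For (b) we condition on $t_i$ and use $\varphi(t_i+y)\le Ce^{-|t_i|^2/4}$ for $|y|\le1$.

The bound on $\max_i|t_i|$ follows from the Gaussian tail. The sums in (a), and those in the second sentence of (f), concentrate by Chebyshev's inequality, since terms on disjoint pairs are independent. Here $\mathbb E|X|=2\sqrt{2/\pi}$ and $\mathbb E|X-Y|=4/\sqrt\pi>2$.

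For (c), the density of $X-Y$ at the origin is $(4\pi)^{-3/2}$, and $\int_{|y|\le\rho}|y|\,dy=\pi\rho^4$. This gives the stated mean. Both the count and the total length have relative variance $O\big(1/(N^2\bar p\rho^3)+1/N\big)=o(1)$.

For (d), note that $\int_{|y|\le\rho}\langle y/|y|,e\rangle_+\,dy=\pi\rho^3/3$. Since $\varphi$ is Lipschitz, the conditional mean given $t_i$ is $\frac\pi3n\rho^3\varphi(t_i)+o(np)$. The terms are independent, lie in $[0,1]$, and have total variance $O(np)$. Bernstein's inequality, with a union bound over $i$ and over a $1/n$-net of $S^2$, bounds all deviations by $O(\sqrt{np\log n})=o(np)$. The sum is $n$-Lipschitz in $e$, so the net suffices. Part (e) follows in the same way, with deviations $O(\sqrt{n\log n})$.

For the last claim of (f), put
$$\psi(a,b)=\mathbb E|P_{(X-Y)^\perp}(aX+b)|.$$
This is a seminorm on $\mathbb R^4$. The symmetry $(X,Y)\mapsto(-X,-Y)$ shows that it is even in $b$, so $\psi(a,b)\ge\psi(a,0)$. Next, $P_{(X-Y)^\perp}X=P_{(X-Y)^\perp}(X+Y)/2$, and $X+Y$ is independent of $X-Y$. Hence $\psi(a,0)=|a|\sqrt\pi/2$. Also $\psi(0,b)=\pi|b|/4$, so $\psi$ is a norm.

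By Chebyshev's inequality, the sum in (f) divided by $mn$ converges in probability to $\psi(a,b)$ for each $(a,b)$. W.h.p. these functions of $(a,b)$ have a bounded Lipschitz constant, so the convergence is uniform on the unit sphere of $\mathbb R^4$. Homogeneity completes the proof. ∎

## References

[1] A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. *J. Algorithms* 19, 1995.

[2] F. Chen, Y. Wang and Y. Shi. TriDE: Triangle-consistent translation directions for global camera pose estimation. arXiv:2605.06889, 2026.

[3] Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.

[4] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[5] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. System Sci.* 63, 2001.

[6] P. Hand, C. Lee and V. Voroninski. ShapeFit: Exact location recovery from corrupted pairwise directions. *Comm. Pure Appl. Math.* 71, 2018.

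[7] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[8] G. Lerman, Y. Shi and T. Zhang. Exact camera location recovery by least unsquared deviations. *SIAM J. Imaging Sci.* 11, 2018. arXiv:1709.09683.

[9] S. Li, Y. Shi and G. Lerman. Cycle-Sync: Robust global camera pose estimation through enhanced cycle-consistent synchronization. arXiv:2511.02329, 2025.

[10] A. Moitra, W. Perry and A. S. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.

[11] O. Özyeşil and A. Singer. Robust camera location estimation by convex programming. *CVPR*, 2015.

[12] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* 108, 1990.

[13] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[14] Y. Yang, A. Chen, L. Orecchia and C. Ma. Top-$K$ ranking with a monotone adversary. *COLT*, 2024.

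[15] B. Zhuang, L.-F. Cheong and G. H. Lee. Baseline desensitizing in translation averaging. *CVPR*, 2018.
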